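\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{H\hspace{-3pt}}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}

\title{Optimal Calibration of Rectified Conformity Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified conformal prediction fits a conditional quantile of a conformity score and then calibrates on $n$ new points. The calibration step adds a conditional coverage error of order $Ln^{-1/2}$, where $L$ is a Lipschitz constant, and this can happen even when the quantile is exact. We determine the best possible calibration step. Our randomized rule keeps the fitted threshold or moves it to one of two prescribed order statistics, and has finite-sample marginal validity. For every $n$ and $L$, it exactly minimizes the worst-case error added by calibration among all rules that have exact marginal coverage and stay between those order statistics. With the same fit and the same regularity assumptions, the calibration term drops to order $Ln^{-3/2}$. No rule that returns finite thresholds and is valid under exchangeability has a better order in $n$. We also obtain a bound of order $n^{-1/2}$ with no regularity assumption.
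\end{abstract}

\section{Introduction}

Conformal prediction turns a fitted model into prediction sets whose marginal coverage is guaranteed in finite samples \citep{vovk2005}. Users often need coverage at a given input, which no informative method can guarantee for all distributions \citep{vovk2012,lei2014,barber2021}. A common compromise is to aim at conditional coverage by quantile regression, and to secure marginal coverage by a final calibration \citep{romano2019}.

Rectified Conformal Prediction (RCP) of \citet{plassier2025} carries this out for an arbitrary score. Its main theorem bounds the conditional coverage error by the quantile error at the test input, plus $L$ times the average quantile error, plus a term of order $Ln^{-1/2}$. The authors show that the order $n^{-1/2}$ can occur with a perfect quantile estimate. The same order appears in the later general theory of \citet{min2026unified}. Thus calibration can damage sets that were already conditionally valid.

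In this paper, we ask how much of this damage is forced by marginal validity. We leave the score and the quantile estimate unchanged, and optimize over all ways of choosing the final threshold. Our \textbf{contributions} are as follows.
\begin{itemize}
\item We introduce \emph{anchored calibration}, which selects among the fitted threshold and two calibration scores (Sections~\ref{sec:method} and~\ref{sec:impl}).
\item We reduce the calibration term from $Ln^{-1/2}$ to $Ln^{-3/2}$, and the constant $L$ no longer multiplies the quantile error at first order (Theorem~\ref{thm:conditional}). A bound of the original form holds without the continuity and Lipschitz assumptions (Theorem~\ref{thm:free}).
\item We prove that the rule is exactly minimax at every sample size, against competitors that may use the covariates, the score values and randomization (Theorem~\ref{thm:optimal}). We compute the sharp constants and show that the order $n^{-3/2}$ cannot be improved (Corollary~\ref{cor:constants} and Theorem~\ref{thm:lower}).
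\end{itemize}

\section{Background}

\paragraph{Rectified scores.}
RCP starts from a score $V$, a family of increasing maps $f_t$, and a reference value $\varphi$. It fits a function $\widehat\tau$ and forms $\tilde V(x,y)=f_{\widehat\tau(x)}^{-1}(V(x,y))$, so that $\varphi$ approximates the conditional $(1-\alpha)$-quantile of $S=\tilde V(X,Y)$. The simplest case is $\tilde V=V-\widehat\tau$ with $\varphi=0$. We condition throughout on the data used to fit $V$ and $\widehat\tau$, and use only that $\tilde V$ is real-valued and measurable. Write
\[
N=n+1,\qquad p=1-\alpha\in(0,1),\qquad k=Np .
\]
The number $k$ need not be an integer. Let $S_1,\dots,S_n$ be the calibration scores and $S_N$ the test score. The ordered calibration scores are $S_{(1)}\le\dots\le S_{(n)}$, with $S_{(0)}=-\infty$ and $S_{(N)}=+\infty$. A threshold $T$ gives the prediction set $\{y:\tilde V(x,y)\le T\}$. RCP uses $T=S_{(\lceil k\rceil)}$. The choice $T=\varphi$ gives the \emph{plug-in set}, which has no marginal guarantee.

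\paragraph{Conditional coverage of RCP.}
Let $F$ and $F_x$ be the distribution functions of $S$ and of $S$ given $X=x$. Set
\[
\beta=F(\varphi),\qquad \epsilon(x)=F_x(\varphi)-p,\qquad \bar\epsilon=\E\,\epsilon(X)=\beta-p .
\]
Thus $\epsilon(x)$ is the coverage error of the plug-in set, denoted $\epsilon_{\widehat\tau}(x)$ by \citet{plassier2025}. We study $c(x)=\prob(S_N\le T\mid X_N=x)$, which averages over the calibration sample and any randomization.

\begin{assumption}\label{ass:iid}
The calibration and test pairs are i.i.d.\ and independent of the fitting data.
\end{assumption}
\begin{assumption}\label{ass:lip}
$F$ is continuous, and $g_x=F_x\circ F^{-1}$ is $L$-Lipschitz on $(0,1)$ for almost every $x$.
\end{assumption}
Under H\ref{ass:iid} and H\ref{ass:lip}, for $\alpha\ge1/N$, Theorem~2 of \citet{plassier2025} states that RCP satisfies
\begin{equation}\label{eq:source}
|c(x)-p-\epsilon(x)|\le L\Bigl(\Bigl|\beta-\frac{\lceil k\rceil}{N}\Bigr|+\frac1{4\sqrt{n+2}}\Bigr)
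\end{equation}
for almost every $x$. This is the result we improve.

\section{Anchored Calibration}\label{sec:method}

\paragraph{Motivation.}
Suppose that $\epsilon\equiv0$. The functions $F_x$ then agree at $\varphi$, but they may have different slopes on either side of it. RCP moves the threshold away from $\varphi$ by about $n^{-1/2}$ on the coverage scale, and so exposes these differences. Under H\ref{ass:lip}, the functions $F_x$ nearly agree again in the tails. It is therefore better to obtain the same average correction from a long move that is made rarely.

\begin{example}[Shortest moves]
Let $k$ be an integer, and suppose that $j<k$ of the $N$ scores are at most $\varphi$. Marginal validity requires that $k-j$ further points be covered. RCP covers the next $k-j$ points in order.
\end{example}

\begin{example}[Longest moves]\label{ex:binary}
One may instead cover each of the remaining $N-j$ points with probability $(k-j)/(N-j)$. This is smoothed conformal prediction \citep{vovk2005} with the binary score $\1\{S>\varphi\}$. It has exact conditional coverage when $\epsilon\equiv0$, but it sometimes returns the whole response space.
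\end{example}

\paragraph{General windows.}
To interpolate, fix a \emph{window} of integers $(a,b)$ with $0\le a\le k\le b\le N$, and require $S_{(a)}\le T\le S_{(b)}$. The prediction set then always lies between the RCP sets of levels $a/N$ and $b/N$. We spread the correction evenly over the available ranks. For $0\le j\le N$, let $\bar j=\min\{\max\{j,a\},b\}$ and, with $0/0=0$,
\begin{equation}\label{eq:theta}
\theta_+(j)=\frac{(k-\bar j)_+}{b-\bar j},\qquad
\theta_-(j)=\frac{(\bar j-k)_+}{\bar j-a}.
\end{equation}

\section{Implementation of Anchored Calibration}\label{sec:impl}

\paragraph{The algorithm.}
Compute the rectified scores as in RCP, and count $M=\#\{i\le n:S_i\le\varphi\}$. Draw an independent uniform variable $\xi$ on $(0,1)$, and use the threshold
\begin{equation}\label{eq:rule}
T^\star=
\begin{cases}
S_{(b)} & \text{if }\xi<\theta_+(M)\quad\text{(upward move)},\\
S_{(a)} & \text{if }\xi>1-\theta_-(M+1)\quad\text{(downward move)},\\
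\min\{\max\{\varphi,S_{(a)}\},S_{(b)}\} & \text{otherwise}.
\end{cases}
\end{equation}
The two moves are disjoint. Indeed, both have positive probability only if $a\le M<k<M+1\le b$, and then $\theta_+(M)\le k-M$ and $\theta_-(M+1)\le M+1-k$. The rule needs one count and two order statistics, and it does not need $L$.

\paragraph{Choice of the window.}
For integer $k$, the window $(k,k)$ gives RCP. The window $(0,N)$ gives Example~\ref{ex:binary}. The widest window with finite thresholds is $(1,n)$. A wider window gives better worst-case conditional coverage, while a narrower one limits how large or small a set can be.

\section{Related Work}

The closest result is \eqref{eq:source}. \citet{min2026unified} bound calibration-averaged conditional coverage for a broad family of weighted conformal methods. For scores built from fitted quantiles, their bound is the training error plus $O(n^{-1/2})$. \citet{conrad2026} give finite-sample guarantees for localized calibration.

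\citet{isaev2026} study conditional coverage with the calibration sample held fixed, and prove minimax bounds of order $n^{-1/2}$ for fixed-score calibration. Their loss takes the absolute value before averaging over that sample. It differs from the loss in \eqref{eq:source} and here, so their lower bound does not conflict with our rate.

Another approach makes the whole law of the score nearly independent of $X$ \citep{chernozhukov2021}. \citet{laplante2026} bounds the gap between conditional and marginal coverage by $\sup_t|F_x(t)-F(t)|$. This has no calibration term, but it involves every quantile and can be of constant order when $\epsilon\equiv0$. Like RCP, we use a single fitted quantile.

Randomizing to attain an exact level is classical, and the marginal validity of \eqref{eq:rule} follows from the usual argument for smoothed conformal predictors \citep{vovk2005}. \citet{min2026questioning} warn that randomization can improve a metric while making the sets unstable. We therefore also bound the probability of a move and the expected size of the set.

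Our lower bounds combine three known devices. Validity is tested on a randomly permuted sample, as in universality results for conformal prediction \citep{vovk2005,tibshirani2026}. Ramsey's theorem reduces general rules to rules based on order, as in \citet{moran1985} and \citet{correa2019}. A subpopulation is hidden in a random set of covariates, in the spirit of \citet{barber2021}. A binomial mean deviation like $D_n$ below also appears as a minimax value in the different problem of \citet{qiao2026}. \citet{vovk2025} studies predictors that are valid only for i.i.d.\ data; Theorem~\ref{thm:lower} covers such threshold rules too.

\section{Theoretical Guarantees}

We begin with marginal validity.

\begin{theorem}\label{thm:marginal}
If $S_1,\dots,S_N$ are exchangeable, then $\prob(S_N\le T^\star)\ge1-\alpha$ for every window. Equality holds if the scores are almost surely distinct.
\end{theorem}
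See Appendix~\ref{app:marginal} for the proof. For $K\sim\mathrm{Bin}(N,\beta)$, define
\[
D_+=\E(p-K/N)_+,\qquad D_-=\E(K/N-p)_+ .
\]
Since $K/N$ has variance at most $1/(4N)$, we have $D_\pm\le|\bar\epsilon|+1/(4\sqrt N)$ and $D_++D_-\le|\bar\epsilon|+1/(2\sqrt N)$.

\begin{theorem}\label{thm:conditional}
Assume H\ref{ass:iid} and H\ref{ass:lip}, and use the threshold $T^\star$. The following hold for almost every $x$.
\begin{itemize}
\item[(i)] For every window, $-LD_-\le c(x)-p-\epsilon(x)\le LD_+$.
\item[(ii)] Let $0<\beta<1$ and $a<k<b$. Then $\lambda=1-D_+/(1-\beta)-D_-/\beta$ lies in $[0,1]$, and
\begin{equation}\label{eq:main}
\bigl|c(x)-p-\lambda(\epsilon(x)-\bar\epsilon)\bigr|
\le L\Bigl(\frac{N-b}{b-k}\,D_++\frac{a}{k-a}\,D_-+\prob(K\notin[a,b])\Bigr).
\end{equation}
In particular, if $N\min\{\alpha,p\}>1$, the window $(1,n)$ gives
\begin{equation}\label{eq:full}
|c(x)-p|\le|\epsilon(x)-\bar\epsilon|
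+L\Bigl(\frac{|\bar\epsilon|+1/(2\sqrt N)}{N\min\{\alpha,p\}-1}+\beta^N+(1-\beta)^N\Bigr).
\end{equation}
\end{itemize}
\end{theorem}
See Appendix~\ref{app:conditional} for the proof. For integer $k$, part (i) coincides with the one-sided bounds from which \citet{plassier2025} derive \eqref{eq:source}. Hence no window loses that guarantee. In \eqref{eq:full}, their remainder of order $L(|\bar\epsilon|+n^{-1/2})$ is divided by $n$, up to exponentially small terms. Moreover, the part of the quantile error that is common to all $x$ cancels from the leading term.

\paragraph{Removing the regularity assumptions.}
The constant $L$ is unknown and may be infinite. It can be replaced by a constant that the user chooses.

\begin{theorem}\label{thm:free}
Assume only H\ref{ass:iid}, and let $\Delta=\min\{k-a,b-k\}/N>0$. For every $x$,
\[
|c(x)-p-\epsilon(x)|\le\max\{\prob(T^\star>\varphi),\prob(T^\star<\varphi)\}
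\le\frac1\Delta\Bigl(|\bar\epsilon|+\frac1{4\sqrt N}+\frac1N\Bigr).
\]
\end{theorem}
RCP admits no such bound. If $S=X$ is uniform on $[0,1]$ and $\varphi=p$, then $p+\epsilon(x)=0$ for $x>p$. As $x\downarrow p$, the coverage of RCP tends to $\prob(S_{(\lceil k\rceil)}>p)$, which is close to $1/2$ for large $n$.

For $\Delta$ bounded away from zero, Theorem~\ref{thm:free} also shows that we return the plug-in set itself with probability $1-O(|\bar\epsilon|+n^{-1/2})$. The next bound controls the size on the remaining event.

\begin{proposition}\label{prop:size}
Assume H\ref{ass:iid}, $b\le n$ and $\beta<1$. For any nondecreasing $\ell\ge0$ and any $q\ge1$ with $\E\,\ell(S)^q<\infty$,
\[
\E\,\ell(T^\star)\le\ell(\varphi)+\prob(T^\star>\varphi)\Bigl(\frac{n\,\E\,\ell(S)^q}{(N-b)(1-\beta)}\Bigr)^{1/q}.
\]
\end{proposition}
Take $\ell(t)$ to be the mean volume of the set with threshold $t$, and suppose $\bar\epsilon=O(n^{-1/2})$. Even with the window $(1,n)$, the expected volume exceeds that of the plug-in set by $O(n^{-1/2+1/q})$. Both results are proved in Appendix~\ref{app:free}.

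\paragraph{Exact optimality.}
For the lower bounds, take covariates in $[0,1]$ and $\varphi=0$. Every law of $(X,S)$ arises in RCP, through $V(x,y)=y$, $f_t(v)=v+t$ and $\widehat\tau=0$. A \emph{rule} is any measurable function $T$ of $(X_i,S_i)_{i\le n}$, $X_N$ and $\xi$, with values in $[-\infty,\infty]$. We call it
\begin{itemize}
\item \emph{valid} if $\prob(S_N\le T)\ge p$ whenever the $N$ pairs $(X_i,S_i)$ are exchangeable;
\item \emph{exact} if it is valid, with equality whenever the scores are also almost surely distinct;
\item \emph{confined} to $(a,b)$ if $S_{(a)}\le T\le S_{(b)}$ always.
\end{itemize}
Let $\Pc(L,\beta)$ be the set of laws that satisfy H\ref{ass:lip} and $F(0)=\beta$. Let $\Pc_\star(L)\subset\Pc(L,p)$ consist of those with $\epsilon=0$ almost everywhere. The two sides of the error in \eqref{eq:source} have worst-case values
\[
\Err^\pm(T,\Pc)=\sup_{P\in\Pc}\ \operatorname*{ess\,sup}_x\ \pm\bigl(c(x)-p-\epsilon(x)\bigr).
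\]

\begin{theorem}\label{thm:optimal}
Fix $n\ge1$, $\alpha\in(0,1)$ and a window $(a,b)$. Let $L>1$, and let $\Pc$ be $\Pc_\star(L)$ or $\Pc(L,\beta)$ with $0<\beta<1$. For every rule $T$ confined to $(a,b)$,
\[
\Err^+(T,\Pc)\ge\Err^+(T^\star,\Pc)\quad\text{if $T$ is valid},\qquad
\Err^-(T,\Pc)\ge\Err^-(T^\star,\Pc)\quad\text{if $T$ is exact}.
\]
\end{theorem}
See Appendices~\ref{app:ranks} and~\ref{app:optimal} for the proof. The rule $T^\star$ is itself exact and confined. It is therefore minimax among such rules for both signs, all $L$ and all $\beta$ at once, although its competitors may be tuned to $L$ and $\beta$. To evaluate the optimum, let $D_n$ be the common value of $D_+$ and $D_-$ at $\beta=p$. By the central limit theorem and uniform integrability,
\[
D_n\sim\sqrt{\frac{\alpha(1-\alpha)}{2\pi n}} .
\]

\begin{corollary}\label{cor:constants}
Fix $\alpha$ and $L>1$, write $\Err^\pm=\Err^\pm(T^\star,\Pc_\star(L))$, and let $n\to\infty$.
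\begin{itemize}
\item[(i)] If $a/N\to(1-\kappa)p$ and $b/N\to p+\kappa\alpha$ with $0\le\kappa<1$, then
\[
\frac{\Err^\pm}{D_n}\to\min\Bigl\{L,\ \frac1\kappa,\ \frac{L-1}{\kappa},\ \frac{L(1-\kappa)}{\kappa}\Bigr\},
\]
where the limit is $L$ for $\kappa=0$.
\item[(ii)] For the window $(1,n)$,
\[
\Err^+\sim\Bigl(\frac1\alpha+\frac{L-1}{1-\alpha}\Bigr)\frac{D_n}{n},\qquad
\Err^-\sim\Bigl(\frac{L-1}\alpha+\frac1{1-\alpha}\Bigr)\frac{D_n}{n}.
\]
\end{itemize}
\end{corollary}
See Appendix~\ref{app:constants} for the proof. The case $a=b=k$ shows that the worst-case error of RCP is asymptotic to $LD_n$. A better order than \eqref{eq:source} thus requires a change of threshold.

\paragraph{The best possible rate.}
Our last result needs no confinement, and holds already for the error averaged over $X$.

\begin{theorem}\label{thm:lower}
Let $L>1$ and $b\le n$. Every valid rule with $T\le S_{(b)}$ satisfies
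\begin{equation}\label{eq:lower}
\sup_{P\in\Pc_\star(L)}\E|c(X)-p|\ge\frac{\min\{1,L-1\}}{2}\cdot\frac{N-b}{N+1}\,D_n .
\end{equation}
Every valid rule with $T<+\infty$ satisfies \eqref{eq:lower} with $N-b$ replaced by $1$. If validity is required only for i.i.d.\ data, both claims hold with $D_n$ replaced by $C_\alpha/\sqrt{N\log N}$, where $C_\alpha>0$ depends only on $\alpha$.
\end{theorem}
See Appendix~\ref{app:lower} for the proof. The order $n^{-3/2}$ in \eqref{eq:full} is therefore optimal among valid rules with finite thresholds. Under i.i.d.\ validity it is optimal up to a factor $\sqrt{\log n}$, a gap we do not close. The theorem also shows that occasional large sets are necessary. A valid rule that never exceeds the RCP set of some fixed level below one has worst-case error at least of order $n^{-1/2}$.

\section{Toy Example}

Take $\alpha=0.1$, $n=999$, $L=5$ and an exact quantile. The table evaluates the leading terms in Corollary~\ref{cor:constants}; it is not a simulation.
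\begin{center}
\begin{tabular}{lcccc}
\toprule
Window & $(900,900)$, RCP & $(450,950)$ & $(90,990)$ & $(1,999)$\\
\midrule
Worst undercoverage $\Err^-$ & $0.019$ & $0.0076$ & $0.0021$ & $0.00016$\\
\bottomrule
\end{tabular}
\end{center}
The second window never returns more than the $95\%$ RCP set, and already lowers the leading term by a factor $2.5$.

\section{Conclusion}

We identified the calibration of a rectified score that least disturbs its conditional coverage. It is minimax in finite samples, attains the optimal order $n^{-3/2}$, and keeps a guarantee when the regularity assumptions fail. The price is randomization and a rare move to a much larger or smaller set. As in \eqref{eq:source}, the guarantees average over the calibration sample. The lower bounds concern thresholds of a fixed score, so they leave room for methods that fit more of the conditional law or assume regularity in $x$.

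\appendix
\section{Proofs}

Throughout, $K=\#\{i\le N:S_i\le\varphi\}$, and $R$ is the increasing rank of $S_N$ among all $N$ scores, with ties broken at random. Thus $S_N\le\varphi$ if and only if $R\le K$. Under exchangeability, $R$ is uniform and independent of the ordered scores, hence of $K$.

\subsection{Proof of Theorem~\ref{thm:marginal}}\label{app:marginal}

For $1\le r\le N$ and $0\le j\le N$, define
\[
\pi^\star(r,j)=
\begin{cases}
1, & r\le a,\\
1-\theta_-(j), & a<r\le\bar j,\\
\theta_+(j), & \bar j<r\le b,\\
0, & r>b.
\end{cases}
\]

\begin{lemma}\label{lem:array}
Given the scores and $R$, the probability that $S_N\le T^\star$ is at least $\pi^\star(R,K)$, with equality if the scores are distinct. For every $j$,
\begin{equation}\label{eq:sums}
\sum_{r}\pi^\star(r,j)=k,\qquad \sum_{r>j}\pi^\star(r,j)=(k-j)_+ .
\end{equation}
\end{lemma}
\begin{proof}
The inequality $R\le i$ implies $S_N\le S_{(i)}$, and the converse holds for distinct scores. This settles the cases $R\le a$ and $R>b$.

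Let $a<R\le b$, so that $R\le\bar K$ if and only if $R\le K$. If $R\le K$, then $K=M+1$ and $S_N\le\min\{\varphi,S_{(b)}\}$. The point is covered unless the move is downward, which has probability $\theta_-(K)$. If $R>K$, then $K=M$, and the point is covered after an upward move, which has probability $\theta_+(K)$. For distinct scores we have $S_N>S_{(a)}$, so the point is covered in no other case.

By \eqref{eq:theta}, the first sum is $\bar j-(\bar j-k)_++(k-\bar j)_+=k$. If $j\le k$, then $\theta_-(j)=0$ and $j\le\bar j$, so $\pi^\star(r,j)=1$ for $r\le j$. If $j\ge k$, then $\theta_+(j)=0$ and $j\ge\bar j$, so $\pi^\star(r,j)=0$ for $r>j$. This gives the second sum.
\end{proof}
Since $R$ is uniform given $K$, we have $\E\,\pi^\star(R,K)=k/N=p$. This proves Theorem~\ref{thm:marginal}.\qed

\subsection{Proof of Theorem~\ref{thm:conditional}}\label{app:conditional}

We pass to the uniform scale, as do \citet{plassier2025}. Continuity of $F$ gives $S=F^{-1}(F(S))$ almost surely. Hence, for almost every $x$, the function $g_x$ is the conditional distribution function of $F(S)$. It extends continuously with $g_x(0)=0$ and $g_x(1)=1$, and $F_x=g_x\circ F$.

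Put $U_i=F(S_i)$, $U_{(i)}=F(S_{(i)})$ and $U=F(T^\star)$. Then $c(x)=\E\,g_x(U)$. Since $S_N$ is independent of $T^\star$, Lemma~\ref{lem:array} gives
\begin{equation}\label{eq:moments}
\E U=p,\qquad \E(U-\beta)_+=\prob(\varphi<S_N\le T^\star)=D_+,\qquad \E(\beta-U)_+=D_- ,
\end{equation}
where the third identity follows from the first two. Part (i) follows from $g_x(\beta)=p+\epsilon(x)$ and
\[
-L(\beta-U)_+\le g_x(U)-g_x(\beta)\le L(U-\beta)_+ .
\]

\paragraph{The leading term.}
By \eqref{eq:moments}, $D_+/(1-\beta)\le\prob(U>\beta)$ and $D_-/\beta\le\prob(U<\beta)$, so $\lambda\in[0,1]$. Let $\bar g_x$ interpolate $g_x$ linearly between the points $0,\beta,1$, and write $z=g_x(\beta)$. Then
\[
\E\,\bar g_x(U)=z+\frac{1-z}{1-\beta}D_+-\frac z\beta D_-=p+\lambda(z-\beta),
\]
because the middle expression is affine in $z$, has slope $\lambda$, and equals $p$ at $z=\beta$. Note that $z-\beta=\epsilon(x)-\bar\epsilon$.

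Both $g_x$ and $\bar g_x$ have slopes in $[0,L]$. Their difference is therefore $L$-Lipschitz, and it vanishes at $0,\beta,1$. Hence the left side of \eqref{eq:main} is at most
\begin{equation}\label{eq:remainder}
L\,\E[(1-U)\1\{U>\beta\}]+L\,\E[U\1\{U<\beta\}] .
\end{equation}

\paragraph{The remainder.}
For $0\le j\le n$, the binomial laws of $M$ and $K$ satisfy
\begin{equation}\label{eq:binomial}
(1-\beta)\prob(M=j)=\frac{N-j}{N}\prob(K=j),\qquad
\beta\,\prob(M=j)=\frac{j+1}{N}\prob(K=j+1).
\end{equation}
If $\theta_+(j)>0$ then $j\le\bar j<k$, and if $\theta_-(j)>0$ then $j\ge\bar j>k$. Therefore
\begin{equation}\label{eq:thetabound}
\theta_+(j)\le\frac{(k-j)_+}{b-k},\qquad \theta_-(j)\le\frac{(j-k)_+}{k-a}.
\end{equation}

When $M\ge a$, the event $U>\beta$ requires an upward move, and an upward move requires $M<b$. Given $M=j<b$, the $n-j$ calibration values above $\beta$ are independent and uniform on $(\beta,1)$. Thus $\E[1-U_{(b)}\mid M=j]=(1-\beta)(N-b)/(N-j)$, and \eqref{eq:binomial} yields
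\begin{equation}\label{eq:up}
\E[(1-U)\1\{U>\beta\}]=\frac{N-b}{N}\,\E\,\theta_+(K)+e_+,\qquad
0\le e_+\le(1-\beta)\prob(M<a)\le\prob(K<a).
\end{equation}

When $M<b$, the event $U<\beta$ requires a downward move, and a downward move requires $M\ge a$. For $j\ge a$ we have $\E[U_{(a)}\mid M=j]=\beta a/(j+1)$. Thus
\begin{equation}\label{eq:down}
\E[U\1\{U<\beta\}]=\frac aN\,\E\,\theta_-(K)+e_-,\qquad
0\le e_-\le\beta\,\prob(M\ge b)\le\prob(K>b).
\end{equation}
Substituting \eqref{eq:thetabound}--\eqref{eq:down} into \eqref{eq:remainder} proves \eqref{eq:main}. For the window $(1,n)$, the coefficients of $D_+$ and $D_-$ are $1/(N\alpha-1)$ and $1/(Np-1)$, which gives \eqref{eq:full}.\qed

\subsection{Proofs of Theorem~\ref{thm:free} and Proposition~\ref{prop:size}}\label{app:free}

The difference $c(x)-p-\epsilon(x)=\E[F_x(T^\star)-F_x(\varphi)]$ lies between $-\prob(T^\star<\varphi)$ and $\prob(T^\star>\varphi)$. We claim that
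\[
\prob(T^\star>\varphi\mid M)\le\frac{(k-M)_+}{N\Delta},\qquad
\prob(T^\star<\varphi\mid M)\le\frac{(M+1-k)_+}{N\Delta}.
\]
If $M\ge a$, the first event requires an upward move and \eqref{eq:thetabound} applies. If $M<a$, the first bound exceeds one. The second bound follows in the same way from the cases $M<b$ and $M\ge b$.

Both $k-M$ and $M+1-k$ have mean at most $N|\bar\epsilon|+1$. Also $\E(M-\E M)_+=\E(\E M-M)_+\le\sqrt N/4$. Taking expectations proves Theorem~\ref{thm:free}.

For the proposition, note that the event $T^\star>\varphi$ is determined by $(M,\xi)$. On this event $\varphi<T^\star\le S_{(b)}$, so
\[
(N-b)\,\ell(T^\star)^q\le\sum_{i\le n}\ell(S_i)^q\,\1\{S_i>\varphi\}.
\]
Given $(M,\xi)$, the right side has mean $(n-M)\E[\ell(S)^q\mid S>\varphi]\le n\,\E\,\ell(S)^q/(1-\beta)$. Apply Jensen's inequality on this event, and use $\ell(T^\star)\le\ell(\varphi)$ on its complement.\qed

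\subsection{Reduction of an arbitrary rule to ranks}\label{app:ranks}

An \emph{array} is a map $\pi:\{1,\dots,N\}\times\{0,\dots,N\}\to[0,1]$. Given $\beta\in(0,1)$, let $U_1,\dots,U_N$ be independent uniforms, let $R$ be the rank of $U_N$, and let $K=\#\{i:U_i\le\beta\}$. For a probability density $w$ on $(0,1)$, set
\[
\Gamma_\pi(w)=\E[w(U_N)\pi(R,K)],\qquad \beta_w=\int_0^\beta w .
\]

\begin{lemma}\label{lem:ranks}
For every rule $T$ there is an array $\pi$ with the following properties.
\begin{itemize}
\item[(a)] For each $j$, the map $r\mapsto\pi(r,j)$ is nonincreasing on $\{r\le j\}$ and on $\{r>j\}$.
\item[(b)] If $T\ge S_{(a)}$, then $\pi(r,j)=1$ for $r\le a$. If $T\le S_{(b)}$, then $\pi(r,j)=0$ for $r>b$. If $T<+\infty$, then $\pi(N,j)=0$ for $j<N$.
\item[(c)] If $T$ is valid, then $\sum_r\pi(r,j)\ge k$ for all $j$, with equality if $T$ is exact. If $T$ is valid for i.i.d.\ data, then $\Gamma_\pi(1)\ge p$ for all $\beta$.
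\item[(d)] Let $\beta,\gamma\in(0,1)$. Let $w,\tilde w$ be piecewise continuous densities, bounded by $L$, with $\gamma w+(1-\gamma)\tilde w=1$. For each sign and each $\eta>0$, there are a law $P\in\Pc(L,\beta)$ and a set $A$ with $P(X\in A)=\gamma$ such that $F_x(0)=\beta_w$ on $A$ and
\[
\pm\bigl(\E[c(X)\mid X\in A]-\Gamma_\pi(w)\bigr)\ge-\eta .
\]
If $\beta_w=\beta=p$, then $P\in\Pc_\star(L)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.}
Give each integer $i\ge1$ a negative cell $(-1/i,-1/(i+1))$ and a positive cell $(i,i+1)$. For $I=\{i_1<\dots<i_N\}$ and $0\le j\le N$, draw $N$ independent points as follows. Point $r$ has a uniform covariate and an independent score. The score is uniform on the negative cell of $i_r$ if $r\le j$, and on its positive cell if $r>j$. Thus point $r$ has rank $r$. Let $\pi_I(r,j)$ be the probability that $T$ covers point $r$ when the other points, in uniformly random order, form the calibration sample.

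Ramsey's theorem \citep{ramsey1930} states that, for any finite coloring of the $N$-element subsets of $\mathbb N$, there is an infinite set whose $N$-element subsets all have the same color. Color $I$ by the array $\pi_I$ rounded to a grid. Let the mesh tend to zero, and take a convergent subsequence of the resulting colors. The limit $\pi$ has the following property: for each $\delta>0$ there is an infinite $H\subset\mathbb N$ such that
\begin{equation}\label{eq:ramsey}
\|\pi_I-\pi\|_\infty\le\delta\qquad\text{for all }I\subset H\text{ with }|I|=N .
\end{equation}

\emph{Property (a).}
Let $r<N$ and $r\ne j$, and take $i_1<\dots<i_{N+1}$ in $H$. Obtain $I$ by removing $i_{r+2}$, and $I'$ by removing $i_r$. The experiments defining $\pi_I(r,j)$ and $\pi_{I'}(r+1,j)$ use the same calibration cells, and the second has the larger test score. Hence $\pi(r+1,j)\le\pi(r,j)+2\delta$. Let $\delta\to0$.

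\emph{Property (b).}
The first two claims hold for every $\pi_I$. For the third, fix $i_1,\dots,i_n$ in $H$ and let $i_N\to\infty$ in $H$. When point $N$ is tested, the law of $T$ does not depend on $i_N$. For $j<N$ this gives $\pi_I(N,j)\le\prob(T>i_N)\to0$, so $\pi(N,j)\le\delta$.

\emph{Property (c).}
A uniform permutation of the $N$ points is exchangeable, has distinct scores, and has coverage $N^{-1}\sum_r\pi_I(r,j)$. This proves the first claim.

Now fix $\beta$, a density $w$ as in (d), and an integer $J$. Let $F$ put mass $\beta/J$ uniformly on the negative cell of each of the first $J$ elements of $H$. Let it put mass $(1-\beta)/J$ uniformly on the positive cell of each of the next $J$ elements. Then $F$ is continuous and $F(0)=\beta$. The images of the cells under $F$ partition $(0,1)$, up to endpoints, and $\beta$ is an endpoint. Let $w_J$ be obtained by averaging $w$ over each of these intervals. Then $\|w_J-w\|_1\to0$ as $J\to\infty$.

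Let $P_0$ be the law under which $X$ is uniform and $S\sim F$ is independent of $X$. For i.i.d.\ data from $P_0$, set
\[
\tilde c=\E_0\bigl[w_J(F(S_N))\,\1\{S_N\le T\}\bigr].
\]
Two scores share a cell with probability at most $N^2/J$. Otherwise, condition on the set of occupied cells and on the cell of $S_N$. This fixes $w_J(F(S_N))$, $R$ and $K$, and the conditional coverage is $\pi_I(R,K)$ for some $I\subset H$. By \eqref{eq:ramsey},
\begin{equation}\label{eq:approx}
|\tilde c-\Gamma_\pi(w)|\le\delta+LN^2/J+\|w_J-w\|_1 .
\end{equation}
For $w=1$, i.i.d.\ validity gives $\tilde c\ge p$. Letting $\delta\to0$ and $J\to\infty$ proves the second claim.

\emph{Property (d).}
Split $[0,1]$ into $J$ equal bins, and view each bin as a circle. Independently in each bin, choose a uniformly placed arc of relative length $\gamma$. Let $A$ be the union of the arcs. Define $P_A$ by its density with respect to $P_0$,
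\[
q_A(x,s)=w_J(F(s))\1\{x\in A\}+\tilde w_J(F(s))\1\{x\notin A\}.
\]
Under $P_A$, the covariate is uniform and the score has distribution function $F$. The function $g_x$ has derivative $w_J$ on $A$ and $\tilde w_J$ off $A$. Thus $P_A\in\Pc(L,\beta)$ and $F_x(0)=\beta_w$ on $A$. If $\beta_w=\beta=p$, then also $\beta_{\tilde w}=p$, so $P_A\in\Pc_\star(L)$.

For $x_1,\dots,x_N$ in distinct bins, the variables $\1\{x_i\in A\}$ are independent with mean $\gamma$. Averaging over $A$ gives
\[
\E_A\Bigl[\1\{x_N\in A\}\prod_{i=1}^Nq_A(x_i,s_i)\Bigr]=\gamma\,w_J(F(s_N)).
\]
Two covariates share a bin with probability at most $N^2/J$. Hence the average over $A$ of $\E_{P_A}[c(X)\mid X\in A]$ is within $N^2/(\gamma J)$ of $\tilde c$. Some $A$ gives at least this average, and some $A$ gives at most this average. We conclude from \eqref{eq:approx} by taking $\delta$ small and $J$ large.
\end{proof}

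\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

Let $U_{1:N}<\dots<U_{N:N}$ be the ordered uniforms, and put $\omega(r,j)=\E[w(U_{r:N})\mid K=j]$. Since $R$ is uniform and independent of these order statistics,
\begin{equation}\label{eq:linear}
\Gamma_\pi(w)=\frac1N\,\E\sum_{r=1}^N\pi(r,K)\,\omega(r,K).
\end{equation}

\begin{lemma}\label{lem:lp}
Let $\pi$ be the array that Lemma~\ref{lem:ranks} assigns to a rule confined to $(a,b)$.
\begin{itemize}
\item[(i)] If the rule is valid, $w$ is nonincreasing on $(0,\beta)$ and on $(\beta,1)$, and $\beta_w\le\beta$, then $\Gamma_\pi(w)\ge\Gamma_{\pi^\star}(w)$.
\item[(ii)] If the rule is exact, $w$ is nondecreasing on $(0,\beta)$ and on $(\beta,1)$, and $\beta_w\ge\beta$, then $\Gamma_\pi(w)\le\Gamma_{\pi^\star}(w)$.
\end{itemize}
\end{lemma}
\begin{proof}
We compare the sums in \eqref{eq:linear} for each value $K=j$. The arrays agree outside the blocks $B_-=\{a<r\le\bar j\}$ and $B_+=\{\bar j<r\le b\}$. Let $m_\pm$ be the sum of $\pi(\cdot,j)$ over $B_\pm$. Lemma~\ref{lem:ranks}(c) and $m_-\le\bar j-a$ give
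\begin{equation}\label{eq:mass}
m_-+m_+\ge k-a,\qquad m_+\ge(k-\bar j)_+ .
\end{equation}
For $\pi^\star$, both are equalities. Let $\omega_\pm\ge0$ be the average of $\omega(\cdot,j)$ over $B_\pm$, when that block is nonempty.

(i) Given $K=j$, the first $j$ order statistics are those of $j$ uniforms on $(0,\beta)$. The others are those of $N-j$ uniforms on $(\beta,1)$. Hence $\omega(\cdot,j)$ is nonincreasing on $\{r\le j\}$, with average $\beta_w/\beta\le1$. It is also nonincreasing on $\{r>j\}$, with average $(1-\beta_w)/(1-\beta)\ge1$.

We have $B_-\subset\{r\le j\}$ and $B_+\subset\{r>j\}$. On each block, $\pi$ and $\omega$ are therefore both nonincreasing. Chebyshev's sum inequality gives
\[
\sum_{r\in B_\pm}\pi(r,j)\,\omega(r,j)\ge m_\pm\omega_\pm ,
\]
with equality for $\pi^\star$, which is constant on each block. If a block is empty, the first inequality in \eqref{eq:mass} finishes the proof.

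Otherwise $\bar j=j$. Then $B_-$ is a final segment of $\{r\le j\}$ and $B_+$ is an initial segment of $\{r>j\}$, so $\omega_-\le1\le\omega_+$. By \eqref{eq:mass}, the quantity
\[
m_-\omega_-+m_+\omega_+=(m_-+m_+)\,\omega_-+m_+(\omega_+-\omega_-)
\]
is at least its value for $\pi^\star$.

(ii) Now $\omega(\cdot,j)$ is nondecreasing on each block, so Chebyshev's inequality is reversed. Exactness gives $m_-+m_+=k-a$, which settles the case of an empty block. If both blocks are nonempty, then $\omega_+\le1\le\omega_-$. By \eqref{eq:mass}, the last display is at most its value for $\pi^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For the anchored rule, let $\psi(u)=\prob(F(T^\star)\ge u)$. This function is nonincreasing with values in $[0,1]$. By Lemma~\ref{lem:array}, $\int\psi w=\Gamma_{\pi^\star}(w)$ for every density $w$. In particular, $\psi$ depends on the law only through $\beta$. For almost every $x$,
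\[
c(x)-p-\epsilon(x)=\int_0^1\chi\,g_x',\qquad \chi=\psi-\1_{(0,\beta)},\qquad 0\le g_x'\le L,\qquad\int_0^1g_x'=1 .
\]
The function $\chi$ is nonincreasing as $u$ runs first through $(\beta,1)$ and then through $(0,\beta)$. The integral is largest when $g_x'$ puts its mass as early as possible in this order, and smallest when it puts it as late as possible. In $\Pc_\star(L)$, the masses of the two sides are fixed at $p$ and $\alpha$, and the same reasoning applies on each side. Thus the integral is maximized by $w^+=L\1_{G^+}$ and minimized by $w^-=L\1_{G^-}$, where
\[
\begin{array}{lll}
\text{for }\Pc(L,\beta): & G^+=(\beta,\beta+1/L)\bmod1, & G^-=(\beta-1/L,\beta)\bmod1,\\[2pt]
\text{for }\Pc_\star(L): & G^+=(0,p/L)\cup(p,p+\alpha/L), & G^-=(p-p/L,p)\cup(1-\alpha/L,1).
\end{array}
\]
In the first row, $\beta_{w^+}=(1-L(1-\beta))_+\le\beta$ and $\beta_{w^-}=\min\{1,L\beta\}\ge\beta$. In the second, $\beta_{w^\pm}=\beta=p$. So $w^+$ satisfies the conditions of Lemma~\ref{lem:lp}(i), and $w^-$ those of Lemma~\ref{lem:lp}(ii).

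With $\gamma=\min\{1/L,1-1/L\}$, the densities $(1-\gamma w^\pm)/(1-\gamma)$ take values in $[0,L]$. Hence Lemma~\ref{lem:ranks}(d) applies. For valid $T$ with the upper signs, and for exact $T$ with the lower signs, we obtain
\begin{equation}\label{eq:chain}
\Err^\pm(T^\star,\Pc)\le\pm\bigl(\Gamma_{\pi^\star}(w^\pm)-\beta_{w^\pm}\bigr)
\le\pm\bigl(\Gamma_{\pi}(w^\pm)-\beta_{w^\pm}\bigr)\le\Err^\pm(T,\Pc).
\end{equation}
This proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:constants}}\label{app:constants}

Taking $T=T^\star$ shows that the first inequality in \eqref{eq:chain} is an equality. Since $\Gamma_{\pi^\star}(w)=\E\int_0^Uw$ and $\E U=p$, we get $\Err^\pm=\E\,h^\pm(U)$, where
\[
\begin{array}{lll}
u\le p: & h^+(u)=\min\{(L-1)u,\ p-u\}, & h^-(u)=\min\{u,\ (L-1)(p-u)\},\\[2pt]
u\ge p: & h^+(u)=\min\{(L-1)(u-p),\ 1-u\}, & h^-(u)=\min\{u-p,\ (L-1)(1-u)\}.
\end{array}
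\]
We have $U\in\{U_{(a)},p,U_{(b)}\}$. By Hoeffding's inequality, each of $U_{(a)}$, $U_{(b)}$ and $K/N$ lies within any fixed distance of its limit, outside an event of exponentially small probability. Such events contribute $o(D_n/n)$ below.

(i) The ratios $h^\pm(u)/|u-p|$ are bounded and continuous on each side of $p$, and have one-sided limits at $p$. Outside the exceptional events, $U$ is close to $p+\kappa\alpha$ when $U>p$, and close to $(1-\kappa)p$ when $U<p$. By \eqref{eq:moments}, $\E(U-p)_+=\E(p-U)_+=D_n$. With $\rho=(1-\kappa)/\kappa\in(0,\infty]$, it follows that
\[
\Err^\pm/D_n\to\min\{L-1,\rho\}+\min\{1,(L-1)\rho\}.
\]
Writing this as the minimum of four sums gives the stated limit.

(ii) Outside the exceptional events, $U>p$ implies that $U$ is close to $1$, where $h^+(U)=1-U$ and $h^-(U)=(L-1)(1-U)$. Likewise, $U<p$ implies $h^+(U)=(L-1)U$ and $h^-(U)=U$. For $1<j<n$ we have $\theta_+(j)=(k-j)_+/(n-j)$ and $\theta_-(j)=(j-k)_+/(j-1)$. Therefore $\E\,\theta_+(K)\sim D_n/\alpha$ and $\E\,\theta_-(K)\sim D_n/p$. The claim follows from \eqref{eq:up} and \eqref{eq:down}.\qed

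\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\pi$ be the array of $T$ from Lemma~\ref{lem:ranks}. If we only assume $T<+\infty$, set $b=n$. In both cases, $\pi(r,j)=0$ for $r>\max\{b,j\}$. Write $\E_\beta$ for expectation under $K\sim\mathrm{Bin}(N,\beta)$, and put
\[
s=\min\{1,L-1\},\qquad W(j)=\frac1N\sum_{r>j}\pi(r,j)\in[0,1].
\]
Take $\beta=p$. Let $w=1$ on $(0,p)$, and $w(p+\alpha v)=1+s(1-2v)$ for $0<v<1$. Both $w$ and $\tilde w=2-w$ are densities bounded by $L$, and $\beta_w=p$. Lemma~\ref{lem:ranks}(d) with $\gamma=1/2$, followed by Lemma~\ref{lem:ranks}(c), gives
\[
\sup_{P\in\Pc_\star(L)}\E|c(X)-p|\ge\tfrac12\bigl(\Gamma_\pi(w)-p\bigr)\ge\tfrac12\bigl(\Gamma_\pi(w)-\Gamma_\pi(1)\bigr).
\]

Fix $j$ and let $m=N-j$. Then $\omega(r,j)=1$ for $r\le j$, and $\omega(j+i,j)=1+s(1-2i/(m+1))$ for $1\le i\le m$. By Lemma~\ref{lem:ranks}(a), the sequence $i\mapsto\pi(j+i,j)$ is a nonnegative combination of the sequences $\1\{i\le l\}$ with $1\le l\le b-j$. It is zero if $j\ge b$. For each such $l$,
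\[
\sum_{i=1}^l\Bigl(1-\frac{2i}{m+1}\Bigr)=\frac{l(m-l)}{m+1}\ge l\,\frac{N-b}{N+1}.
\]
Together with \eqref{eq:linear}, this yields
\[
\sup_{P\in\Pc_\star(L)}\E|c(X)-p|\ge\frac s2\cdot\frac{N-b}{N+1}\,\E_pW(K).
\]
If $T$ is valid, Lemma~\ref{lem:ranks}(c) gives $W(j)\ge(p-j/N)_+$. Hence $\E_pW(K)\ge D_n$, which proves the first two claims.

Suppose now that $T$ is valid only for i.i.d.\ data. Let $q=1+\log N$ and $t=p\alpha/\sqrt{Nq}$. At $\beta=p-t$, Lemma~\ref{lem:ranks}(c) gives $p\le\Gamma_\pi(1)\le\beta+\E_\beta W(K)$, so $\E_{p-t}W(K)\ge t$. The likelihood ratio of $\mathrm{Bin}(N,p-t)$ to $\mathrm{Bin}(N,p)$ is $\Lambda=(1-t/p)^K(1+t/\alpha)^{N-K}$. By Hoeffding's lemma,
\[
\E_p\Lambda^q\le\bigl(pe^{-qt/p}+\alpha e^{qt/\alpha}\bigr)^N\le\exp\Bigl(\frac{Nq^2t^2}{8p^2\alpha^2}\Bigr)=e^{q/8}.
\]
H\"older's inequality and $0\le W\le1$ give $t\le\E_p[\Lambda W(K)]\le e^{1/8}(\E_pW(K))^{1-1/q}$. Hence
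\[
\E_pW(K)\ge(te^{-1/8})^{1+1/\log N}\ge\frac{C_\alpha}{\sqrt{N\log N}},
\]
because $(te^{-1/8})^{1/\log N}$ is positive for $N\ge2$ and tends to $e^{-1/2}$.\qed

\end{document}
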